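# Essential sets of compact vector optimization problems with arbitrary preference sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We characterize the essential sets of vector optimization problems with compact feasible sets, when the objective is perturbed uniformly and the feasible set in the Hausdorff metric. Kapoor and Lalitha obtained such a characterization for closed, transitive and antisymmetric preference sets containing a ray. For continuous objectives we remove all four hypotheses, replacing the fibres over minimal values by sets defined through chains of approximate improvements. The result extends to objectives that are only lower semicontinuous with respect to a semigroup compatible with the preference, provided the semigroup is convex or all problems are solvable. The new sets are computed for transitive antisymmetric preferences and, with continuous objectives, for star-shaped ones. Finally, let all problems be solvable and the decision space be complete with at least two points. We prove that the efficient solution mapping is then generically continuous if and only if the boundary of the preference set has empty interior.

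**Keywords** Vector optimization · Essential sets · Nontransitive preferences · Chains · Generic continuity

**Mathematics Subject Classification** 90C29 · 90C31 · 49J45 · 54E52

## 1 Introduction

Essential stability goes back to the work of Fort [7] and Kinoshita [11] on fixed points. A set of solutions is essential if every problem close to the given one has a solution close to that set. Luo [12] studied the notion for scalar optimization, J. Yu [20] and Luo [13] for weakly efficient solutions, and Song et al. [14] for set optimization.

Two questions recur in this literature: which sets are essential, and whether most problems are stable. For continuous objectives and the Pareto order, Xiang and Zhou [18] answered the first in terms of the fibres over minimal values. Related continuity properties appear in [17,19]. The most general answer known to us is due to Kapoor and Lalitha [9, Theorem 7]. They perturb both the objective and the compact feasible set, and take a preference set $D$ in a normed space such that

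$$D\text{ is closed},\qquad D+D\subseteq D,\qquad D\cap(-D)=\{0\},\qquad \mathbb R_+q\subseteq D\ \text{ for some }q\ne0. \tag{1}$$

For objectives that are both $D$-lower and $D$-upper semicontinuous, they prove that a closed set of efficient solutions is essential exactly when each of its neighbourhoods contains the fibre over some minimal value. They also prove generic stability when, among other assumptions, the efficient solution mapping is upper semicontinuous everywhere [9, Corollary 1].

General preference sets [6,16,21] are meant to bring many solution concepts under one definition. However, (1) excludes weak, lexicographic and approximate efficiency, as well as all nonconvex cones. The fibre criterion itself can fail outside (1), in either direction (Remark 3 and Example 2).

In this paper we attach to each feasible point $x$ a compact *descent set* $J(x)$. Our main result, Theorem 4, says that a closed set is essential if and only if each of its neighbourhoods contains the descent set of a *regular* point. Regularity is a local solvability condition. It is automatic if all problems are solvable, which is the case under (1). For continuous objectives the theorem assumes nothing about $D$. Under hypothesis (H) of Sect. 2, it also covers the objectives of [9] and objectives that are only lower semicontinuous. On the second question, for solvable classes of problems, Theorem 1 replaces the upper semicontinuity assumption by a condition on $D$ that is necessary and sufficient for generic continuity.

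Descent sets are modelled on the prolongations [2] and chain relations [3,5] of topological dynamics. Conley's chains bound each error and Easton's bound the sum of the sizes of the errors. The chains used here bound the accumulated vector error.

Section 2 fixes the setting and Sect. 3 introduces descent sets. Generic continuity is treated in Sect. 4. Section 5 proves the existence of essential sets, and Sect. 6 contains the characterization and its explicit forms. Section 7 concludes.

## 2 Preliminaries

Let $(X,d)$ be a metric space and $Y\neq\{0\}$ a real normed space. We write $B(x,\delta)$ for an open ball in $X$ and $B_\delta$ for the open ball about $0$ in $Y$. For $A\subseteq X$, let $N_\delta(A)=\{x\in X\mid d(x,A)<\delta\}$. Let $D$ be any subset of $Y$, and put

$$P:=D\setminus\{0\},\qquad C:=\operatorname{cl}P .$$

Given $f:X\to Y$, we say that $z$ *dominates* $x$ if $f(x)-f(z)\in P$. The set $E(A,f)$ of *efficient solutions* consists of the points of $A$ dominated by no point of $A$. We write $E_Q(A,f)$ when $D$ is replaced by another set $Q$. A point $y$ of a set $\Gamma\subseteq Y$ is *minimal* if $(y-P)\cap\Gamma=\emptyset$.

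Semicontinuity is measured by a fixed set $K\subseteq Y$ satisfying

$$0\in K,\qquad K+K\subseteq K,\qquad K+P\subseteq P .$$

These conditions imply $K+C\subseteq C$ and $(Y\setminus P)-K\subseteq Y\setminus P$. A mapping $f$ is *$K$-lower semicontinuous* at $x$ if, for each $\eta>0$, we have $f(x')\in f(x)+B_\eta+K$ for all $x'$ near $x$. Replacing $K$ by $-K$ defines *$K$-upper semicontinuity*. Let $\mathcal L$ be the class of $K$-lower semicontinuous mappings on $X$, and $\mathcal{LU}$ the subclass of those that are also $K$-upper semicontinuous.

Throughout, $\mathcal F$ is either $\mathcal L$ or $\mathcal{LU}$. Let $\mathcal K(X)$ be the space of nonempty compact subsets of $X$ with the Hausdorff metric $h$. The space of problems is

$$S:=\mathcal K(X)\times\mathcal F,\qquad \varrho\big((A,f),(A',g)\big):=h(A,A')+\min\{\|f-g\|_\infty,\tfrac12\}.$$

We call $S$ *solvable* if $E(s)\ne\emptyset$ for all $s\in S$. The main theorem uses the following hypothesis.

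**(H)** The set $K$ is convex, or $S$ is solvable.

**Remark 1** The choice $K=\{0\}$ is allowed for every $D$. It satisfies (H), and $\mathcal F$ is then the class of continuous mappings. Under the first three conditions of (1) we may take $K=D$ and $\mathcal F=\mathcal{LU}$. This gives the space of [9], which is solvable by Lemma 2 below.

The first lemma supplies the perturbations we need.

**Lemma 1** *Let $f\in\mathcal F$.*

(i) *Let $x_1,\dots,x_n$ be distinct points outside a closed set $Z$, and let $u_1,\dots,u_n\in Y$. There is a continuous $u:X\to Y$ with $u=0$ on $Z$, $u(x_i)=u_i$ and $\|u\|_\infty\le\max_i\|u_i\|$. Moreover, $f+u\in\mathcal F$, and $f+u$ is $K$-upper semicontinuous wherever $f$ is.*

(ii) *If $K$ is convex, $g\in\mathcal F$ and $\alpha:X\to[0,1]$ is continuous, then $(1-\alpha)f+\alpha g\in\mathcal F$.*

*Proof* For (i), take $u(x)=\sum_i\max\{0,1-d(x,x_i)/r\}\,u_i$ with $r>0$ small. Adding a continuous mapping preserves both kinds of semicontinuity. For (ii), the increment of the combination from $x$ to $x'$ is

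$$(1-\alpha(x'))(f(x')-f(x))+\alpha(x')(g(x')-g(x))+(\alpha(x')-\alpha(x))(g(x)-f(x)).$$

The last term tends to $0$ as $x'\to x$, and the sets $B_\eta\pm K$ are convex. □

The next lemma collects classical existence facts; compare [6,15].

**Lemma 2**

(i) *Suppose that $Q$ is closed, $Q+Q\subseteq Q$, $Q\cap(-Q)=\{0\}$ and $D\cup K\subseteq Q$. For every $(A,f)\in S$ and $x\in A$ there is $\bar x\in E_Q(A,f)$ with $f(x)-f(\bar x)\in Q$. In particular, $S$ is solvable.*

(ii) *If $\dim Y<\infty$, $K=\{0\}$ and $0\notin\operatorname{conv}P$, then $S$ is solvable.*

*Proof* (i) The sections $\{z\in A\mid y-f(z)\in Q\}$ are closed, since $f\in\mathcal L$ and $Q+K\subseteq Q$. By compactness, each $Q$-totally ordered subset of $f(A)$ has a lower bound in $f(A)$. Zorn's lemma gives $\bar x$, and $E_Q(A,f)\subseteq E(A,f)$.

(ii) We show by induction on the dimension that every nonempty compact set $\Gamma$ has a minimal point. This is trivial if $P=\emptyset$. Otherwise choose a nonzero linear functional $\ell$ with $\ell\ge0$ on $P$, and let $\Gamma'$ be the set of its minimizers on $\Gamma$. If $y\in\Gamma'$, $y'\in\Gamma$ and $y-y'\in P$, then $y'\in\Gamma'$ and $y-y'\in P\cap\ker\ell$. Apply the induction hypothesis to a translate of $\Gamma'$ in $\ker\ell$. □

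Recall that $E$ is *lower semicontinuous* at $s$ if every open set meeting $E(s)$ meets $E(s')$ for all $s'$ near $s$. It is *upper semicontinuous* at $s$ if every open set containing $E(s)$ contains $E(s')$ for all $s'$ near $s$. It is *continuous* at $s$ if both hold.

## 3 Essential sets and descent sets

Fix $s=(A,f)\in S$.

**Definition 1** An open set $U\subseteq X$ is *retained* at $s$ if $E(s')\cap U\ne\emptyset$ for all $s'$ in a neighbourhood of $s$. A nonempty closed set $e\subseteq A$ is *essential* if every open set containing it is retained.

A point $x\in E(s)$ is an *essential solution* if $\{x\}$ is essential, and $s$ is *stable* if all its efficient solutions are essential. A connected component of $E(s)$ is *essential* if it contains an essential set.

The essential sets contained in $E(s)$ are exactly those of [9, Definition 2]. Stability of $s$ is the same as lower semicontinuity of $E$ at $s$.

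**Definition 2** Let $\varepsilon>0$. An *$\varepsilon$-chain* is a sequence $x_0,\dots,x_n$, $n\ge0$, of distinct points of $N_\varepsilon(A)$ for which there exist *labels* $y_0,\dots,y_n\in Y$ with

$$\|y_i-f(x_i)\|<\varepsilon\quad(0\le i\le n),\qquad y_{i-1}-y_i\in P\quad(1\le i\le n).$$

For $x\in A$, let $R_\varepsilon(x)$ be the set of last points of $\varepsilon$-chains starting in $B(x,\varepsilon)$. The *descent set* of $x$ is

$$J(x):=\bigcap_{\varepsilon>0}R_\varepsilon(x).$$

Initial segments of a chain are chains, and $R_\varepsilon(x)$ increases with $\varepsilon$. Replacing $P$ by $C$ yields the same chains: keep $y_n$, and replace each of the finitely many differences by a sufficiently close element of $P$.

**Lemma 3** *Let $x\in A$.*

(i) *If $0<\delta<\varepsilon$, then $\operatorname{cl}R_\delta(x)\subseteq R_\varepsilon(x)$.*

(ii) *The set $J(x)$ is compact and $x\in J(x)\subseteq A$. Every open $U\supseteq J(x)$ contains $R_\varepsilon(x)$ for small $\varepsilon$, and contains $J(x')$ for all $x'\in A$ near $x$.*

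(iii) *If $f\in\mathcal{LU}$ and $z\in J(x)$, then $J(z)\subseteq J(x)$.*

*Proof* (i) Let $z\in\operatorname{cl}R_\delta(x)$ and $\eta=\varepsilon-\delta$. Choose $z'\in R_\delta(x)\cap B(z,\eta)$ with $f(z')=f(z)+b+k$, where $b\in B_\eta$ and $k\in K$. Take a $\delta$-chain $x_0,\dots,x_n=z'$ starting in $B(x,\delta)$. If $z$ occurs in it, we are done. If $n=0$, then $z\in B(x,\varepsilon)\subseteq R_\varepsilon(x)$. Otherwise replace $x_n$ by $z$ and $y_n$ by $y_n-k$. This gives an $\varepsilon$-chain, because

$$\|y_n-k-f(z)\|=\|y_n-f(z')+b\|<\varepsilon,\qquad y_{n-1}-(y_n-k)\in P+K\subseteq P .$$

(ii) Clearly $x\in J(x)\subseteq A$. By (i), $J(x)=\bigcap_\varepsilon\operatorname{cl}R_\varepsilon(x)$, so $J(x)$ is compact. Suppose that $z_n\in R_{1/n}(x)\setminus U$ for all $n$. Since $d(z_n,A)\to0$, the sequence has a cluster point. That point lies in $J(x)\setminus U$, which is impossible. Finally, $d(x,x')<\varepsilon/2$ implies $J(x')\subseteq R_{\varepsilon/2}(x')\subseteq R_\varepsilon(x)$.

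(iii) Let $w\in J(z)\setminus\{z\}$ and $\varepsilon>0$. Choose $\delta<\min\{\varepsilon/2,d(w,z)\}$ with $f(B(z,\delta))\subseteq f(z)+B_{\varepsilon/2}-K$. Take a $\delta$-chain from some $z_0\in B(z,\delta)$ to $w$. If $z$ occurs in it, discard the terms before $z$. Otherwise write $f(z_0)=f(z)+b-k$ with $b\in B_{\varepsilon/2}$ and $k\in K$, replace $z_0$ by $z$, and add $k$ to its label. Either way we obtain an $\varepsilon$-chain $\gamma$ from $z$ to $w$.

Now follow an $\varepsilon$-chain from $B(x,\varepsilon)$ to $z$ until it first meets $\gamma$, and continue along $\gamma$. Translate the labels of $\gamma$ so that the two labels at the meeting point agree. The translation has norm less than $2\varepsilon$. Hence $w\in R_{3\varepsilon}(x)$ for every $\varepsilon$. □

For general $D$ a problem may have no solution, which leads to the last definition.

**Definition 3** A point $x\in A$ is *regular* if there is $\varepsilon>0$ such that $E(Z,g)\neq\emptyset$ whenever $(Z,g)\in S$, $Z\subseteq R_\varepsilon(x)$ and $\|g-f\|_\infty<\varepsilon$.

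If $S$ is solvable, every point is regular.

## 4 Essential stability and continuity

The usual route to generic stability is Fort's theorem [8], which requires upper semicontinuity on the whole space. We work instead with problems whose feasible sets are finite. To include the class $\mathcal L$, we need the following lemma, whose proof is a standard category argument in the spirit of [8].

**Lemma 4** *If $X$ is complete, every $f\in\mathcal L$ is $K$-upper semicontinuous at each point of a dense subset of $X$.*

*Proof* Fix $\eta>0$. The sets

$$X_n=\{x\mid f(B(x,1/n))\subseteq f(x)+B_\eta+K\}$$

cover $X$. By Baire's theorem, any nonempty open set contains, for some $n$, a nonempty open set $V$ of diameter less than $1/n$ in which $X_n$ is dense. Let $w,w'\in V$. Lower semicontinuity at $w$ gives $x\in X_n\cap V$ with $f(x)\in f(w)+B_\eta+K$. Hence $f(w')-f(w)\in B_{2\eta}+K$.

Thus the union $V_\eta$ of the open sets on which this inclusion holds for all $w,w'$ is open and dense. The mapping $f$ is $K$-upper semicontinuous at every point of the dense set $\bigcap_kV_{1/k}$. □

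**Theorem 1** *Suppose that $S$ is solvable, $X$ has at least two points, and either $\mathcal F=\mathcal{LU}$ or $X$ is complete. Then the following are equivalent.*

(a) *The boundary of $D$ has empty interior.*

(b) *There is a dense $G_\delta$ set $G\subseteq S$ such that, for every $s\in G$, the set $E(s)$ is compact and $E$ is continuous at $s$.*

(c) *The mapping $E$ is continuous at each point of a dense subset of $S$.*

*In particular, under* (a) *every problem in a dense $G_\delta$ subset of $S$ is stable.*

*Proof* The boundaries of $D$ and $P$ differ at most by the origin, so (a) says that $\operatorname{bd}P$ has empty interior.

We begin with a construction used in both directions. Let $(F,f)\in S$, where $F$ is finite and $f$ is $K$-upper semicontinuous at its points. Let $\eta>0$. Every sufficiently small $r\in(0,\eta/4)$ satisfies $3r<d(a,b)$ for distinct $a,b\in F$, and

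$$f(B(a,r))\subseteq(f(a)+B_{\eta/4}+K)\cap(f(a)+B_{\eta/4}-K)\qquad(a\in F).$$

For such $r$ consider the open set

$$O_r(F,f):=\{(A,g)\in S\mid h(A,F)<r,\ \|g-f\|_\infty<r\}.$$

If $(A,g)\in O_r(F,f)$, the sets $A_a:=A\cap B(a,r)$, $a\in F$, partition $A$ into nonempty compact sets. With $V_{ab}:=f(a)-f(b)+B_\eta$, we have

$$g(x)-g(z)\in(V_{ab}+K)\cap(V_{ab}-K)\qquad(x\in A_a,\ z\in A_b). \tag{2}$$

(a)⇒(b). Let $S_0$ consist of those $(F,f)$ as above for which $f(a)-f(b)\notin\operatorname{bd}P$ whenever $a\ne b$. The excluded tuples of values form a finite union of closed nowhere dense subsets of $Y^F$. By Lemmas 1(i) and 4, $S_0$ is dense in $S$.

For $(F,f)\in S_0$, choose $\eta$ so that each $V_{ab}$ with $a\neq b$ lies in $P$ or in $Y\setminus P$. Take $r$ as above and $(A,g)\in O_r(F,f)$. By (2), for $a\ne b$, a point of $A_b$ dominates a point of $A_a$ for $g$ if and only if $b$ dominates $a$ for $f$. Therefore

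$$E(A,g)=\bigcup_{a\in E(F,f)}E(A_a,g), \tag{3}$$

and each term of the union is nonempty.

Let $G_k$ be the union of all these sets $O_r(F,f)$ with $r<1/k$, and put $G=\bigcap_kG_k$. This $G_\delta$ set contains $S_0$, so it is dense.

Let $s=(A,g)\in G$, and suppose that $z\in A$ dominates $x\in A$. Take one of these neighbourhoods $O_r(F,f)$ of $s$ with $2r<d(x,z)$. Then $x\in A_a$ and $z\in A_b$ with $a\ne b$, so $z$ dominates every point of the relatively open set $A_a$. Thus $E(s)$ is closed in $A$, hence compact.

By (3), if $s,s'\in O_r(F,f)$, each of $E(s)$ and $E(s')$ lies in the $2r$-neighbourhood of the other. Since $r$ can be arbitrarily small and $E(s)$ is compact, $E$ is continuous at $s$.

(b)⇒(c) is trivial.

(c)⇒(a). Suppose that $v+B_\eta\subseteq\operatorname{bd}P$. Take $F=\{a,b\}$ with $a\ne b$, a continuous $f$ with $f(a)-f(b)=v$, and $r$ as above. We show that $E$ is discontinuous at every $s=(A,g)\in O_r(F,f)$.

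We have $V_{ab}+K\subseteq C$ and $V_{ab}-K\subseteq\operatorname{cl}(Y\setminus P)$. So (2) gives $g(x)-g(z)\in\operatorname{bd}P$ for all $x\in A_a$ and $z\in A_b$. Approximate $A_a$ and $A_b$ by nonempty finite subsets $F_a$ and $F_b$, and use $F_a\cup F_b$ as feasible set. Lemma 1(i) allows two arbitrarily small changes of $g$:

- Fix $z\in F_b$, and change the values on $F_a$ so that $z$ dominates all of $F_a$. The resulting problem has no efficient solution in $B(a,r)$.
- Fix $x\in E(F_a,g)$, and change the values on $F_b$ so that no point of $F_b$ dominates $x$. The resulting problem has an efficient solution outside $B(b,r)$.

If $E(s)$ meets $B(a,r)$, the first change disproves lower semicontinuity at $s$. Otherwise $E(s)\subseteq B(b,r)$, and the second disproves upper semicontinuity. □

**Remark 2** Condition (a) holds for every closed set and every open set. By contrast, the upper semicontinuity assumed in [9, Corollary 1] already fails for $D=\mathbb R^2_+$ whenever $X$ contains two points $a,b$. Take $A=\{a,b\}$, $f(a)=(0,1)$ and $f(b)=(0,0)$. Then $a$ is not efficient, but it becomes efficient when its value is moved to $(-t,1)$ with $t>0$.

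## 5 Existence of essential sets

The following theorem is the counterpart of [9, Theorem 5] for arbitrary $D$. In a perturbed problem, the points reachable by successive dominations need not form a closed set. We therefore use chains a second time, now for the perturbed problem.

**Theorem 2** *Suppose that $s=(A,f)\in S$ and $x\in A$ is regular. Then $J(x)$ is essential.*

*Proof* Let $U\supseteq J(x)$ be open. By Lemma 3(ii), we can choose $\varepsilon$ as in Definition 3 with $R_\varepsilon(x)\subseteq U$. Let $(A',g)\in S$ satisfy $h(A,A')<\varepsilon$ and $\|g-f\|_\infty<\varepsilon$. Pick $x'\in A'\cap B(x,\varepsilon)$.

For $\eta>0$, consider the sequences $x'=x_0,\dots,x_n$ of distinct points of $A'$ that have labels with

$$\|y_i-g(x_i)\|<\eta,\qquad y_{i-1}-y_i\in P.$$

Let $T_\eta$ be the set of their last points, and put $T=\bigcap_\eta T_\eta$. Then $x'\in T$. Taking $\eta<\varepsilon-\|g-f\|_\infty$ shows that $T\subseteq R_\varepsilon(x)$.

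We claim that $T$ is compact. Let $z\in\operatorname{cl}T_\eta$ with $z\ne x'$. Choose $z'\in T_\eta\setminus\{x'\}$ with $g(z')\in g(z)+B_\eta+k$ for some $k\in K$. A sequence ending at $z'$ either contains $z$, or can have its last point replaced by $z$ and its last label $y_n$ by $y_n-k$. Hence $\operatorname{cl}T_\eta\subseteq T_{2\eta}$, and $T$ is closed in $A'$.

Next let $z\in T_\eta$ and $w\in A'$ satisfy $g(z)-g(w)\in P$. A sequence ending at $z$ either contains $w$, or can be extended by $w$ with the label $y_n-g(z)+g(w)$. Hence $w\in T_\eta$. So $T$ contains every point of $A'$ that dominates a point of $T$ for $g$, and therefore $E(T,g)\subseteq E(A',g)$.

By regularity $E(T,g)\ne\emptyset$. As $T\subseteq U$, the set $U$ is retained. □

For continuous objectives, regularity can be read off in the image space. We use three standard facts:

- A nonempty open subset of a complete metric space without isolated points contains a Cantor set.
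- Every nonempty compact metric space is a continuous image of the Cantor set (see [10] for these two).
- A continuous mapping from a closed subset of a metric space into a normed space has a continuous extension with values in the convex hull of its range [4].

**Theorem 3** *Suppose that $K=\{0\}$ and $X$ is complete without isolated points. Let $(A,f)\in S$. Then $x\in A$ is regular if and only if, for some $\delta>0$, every nonempty compact subset of $f(J(x))+B_\delta$ has a minimal point.*

*Proof* Given such a $\delta$, Lemma 3(ii) provides $\varepsilon<\delta/2$ with $f(R_\varepsilon(x))\subseteq f(J(x))+B_{\delta/2}$. For $(Z,g)$ as in Definition 3, the compact set $g(Z)$ lies in $f(J(x))+B_\delta$. Hence $E(Z,g)\ne\emptyset$.

Conversely, suppose that no such $\delta$ exists, and let $\varepsilon>0$. Take a nonempty compact set $\Gamma\subseteq f(J(x))+B_{\varepsilon/4}$ without minimal points. There are distinct $z_1,\dots,z_m\in J(x)$ such that the compact sets

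$$\Gamma_i=\{y\in\Gamma\mid\|y-f(z_i)\|\le\varepsilon/4\}$$

are nonempty and cover $\Gamma$.

The set $R_\varepsilon(x)$ is open, because continuity of $f$ allows the last point of a chain to move slightly with its label unchanged. So there are disjoint Cantor sets $Z_i\subseteq R_\varepsilon(x)$ with $\|f-f(z_i)\|\le\varepsilon/4$ on $Z_i$. Let $Z=\bigcup_iZ_i$, and let $\varphi:Z\to\Gamma$ be continuous with $\varphi(Z_i)=\Gamma_i$. Extend $\varphi-f$ to a continuous $u:X\to Y$ with $\|u\|_\infty\le\varepsilon/2$. Then $(f+u)(Z)=\Gamma$, so $E(Z,f+u)=\emptyset$. Thus $x$ is not regular. □

Call $D$ *star-shaped* if $P\ne\emptyset$ and $\lambda P\subseteq P$ for $0<\lambda\le1$. This includes all nontrivial cones and all nontrivial convex sets containing the origin.

**Corollary 1** *In the setting of Theorem 3, let $D$ be star-shaped. Then either $S$ is solvable, or no problem has a regular point. If $\dim Y<\infty$, the first alternative holds if and only if $0\notin\operatorname{conv}P$.*

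*Proof* If $S$ is not solvable, some nonempty compact $\Gamma\subseteq Y$ has no minimal point. Given any such $\Gamma$, the sets $f(x)+\lambda\Gamma$ with $0<\lambda\le1$ have none either. By Theorem 3, no point is then regular.

If $0=\sum_i\lambda_ip_i$ with $p_i\in P$ and $0<\lambda_i\le1$, the partial sums form such a set $\Gamma$. The remaining implication is Lemma 2(ii). □

## 6 Characterizations of essential sets and essential components

For $s=(A,f)\in S$, let $\mathcal J(s)$ be the closure of $\{J(x)\mid x\in A\text{ is regular}\}$ in the compact space $\mathcal K(A)$. We now prove the main result.

**Theorem 4** *Suppose that $D\subseteq Y$ is arbitrary and* (H) *holds. Let $s=(A,f)\in S$. Then an open set is retained at $s$ if and only if it contains $J(x)$ for some regular $x\in A$. Consequently, the following are equivalent for a nonempty closed set $e\subseteq A$.*

(a) *The set $e$ is essential.*

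(b) *Every open set containing $e$ contains $J(x)$ for some regular $x\in A$.*

(c) *The set $e$ contains a member of $\mathcal J(s)$.*

*Proof* Sufficiency in the first assertion is Theorem 2. For necessity, let $U$ be an open set containing the descent set of no regular point. We construct problems arbitrarily close to $s$ with no efficient solution in $U$. All chains below refer to the original problem $s$.

Fix $r>0$. Choose $a_1,\dots,a_m\in A$ with $A\subseteq\bigcup_jB(a_j,r)$, and then put $\varepsilon=5^{-m}r$. Starting from $A_0=\emptyset$ and $f_0=f$, we construct compact sets $A_j$ and mappings $f_j\in\mathcal F$ such that

(I) $A_j\subseteq N_\varepsilon(A)$, and $A_j$ meets $B(a_i,\varepsilon)$ for all $i\le j$;

(II) $\|f_j-f\|_\infty\le5^j\varepsilon$;

(III) every point of $A_j\cap U$ is dominated, for $f_j$, by a point of $A_j$.

Let $1\le j\le m$, assume that $(A_{j-1},f_{j-1})$ is constructed, and put $R=R_\varepsilon(a_j)$.

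*Step 1.* We find a pair $(A^*,f^*)$ satisfying (I)–(III) with index $j-1$, such that $R$ meets $A^*\cup(X\setminus U)$.

If $(A_{j-1},f_{j-1})$ has this property, we keep it. Otherwise $R\subseteq U\setminus A_{j-1}$. Then $J(a_j)\subseteq U$, so $a_j$ is not regular. Hence there is $(Z,g)\in S$ with

$$Z\subseteq R,\qquad\|g-f\|_\infty<\varepsilon,\qquad E(Z,g)=\emptyset.$$

In particular $S$ is not solvable, so $K$ is convex by (H). The compact sets $Z$ and $A_{j-1}$ are disjoint. Choose a continuous $\alpha:X\to[0,1]$ equal to $1$ on $Z$ and to $0$ on $A_{j-1}$, and set

$$A^*=A_{j-1}\cup Z,\qquad f^*=(1-\alpha)f_{j-1}+\alpha g.$$

By Lemma 1(ii), $f^*\in\mathcal F$. Conditions (I) and (II) persist. So does (III), because the values on $A_{j-1}$ are unchanged and every point of $Z$ is dominated within $Z$. Finally, $R$ meets $A^*$.

*Step 2.* Take an $\varepsilon$-chain from $B(a_j,\varepsilon)$ to $A^*\cup(X\setminus U)$, and stop it at its first point in that set. Denote it by $x_0,\dots,x_n$, with labels $y_i$. Put $A_j=A^*\cup\{x_0,\dots,x_n\}$, so that (I) holds.

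The points $x_0,\dots,x_{n-1}$ lie outside $A^*\cup\{x_n\}$. By Lemma 1(i), we can modify $f^*$ to a mapping $f_j\in\mathcal F$ with $f_j=f^*$ on $A^*\cup\{x_n\}$ and

$$f_j(x_i)=y_i-y_n+f^*(x_n)\qquad(0\le i\le n).$$

The change required at $x_i$ is

$$\big(y_i-f(x_i)\big)-\big(y_n-f(x_n)\big)+(f^*-f)(x_n)-(f^*-f)(x_i).$$

Its norm is at most $2\varepsilon+2\cdot5^{j-1}\varepsilon\le4\cdot5^{j-1}\varepsilon$, which gives (II).

For $i<n$, the point $x_i$ is dominated by $x_{i+1}$. The point $x_n$ lies in $A^*$ or outside $U$, and the values on $A^*$ are unchanged. Hence (III) holds, and the induction is complete.

The final problem satisfies $h(A_m,A)\le2r$, $\|f_m-f\|_\infty\le r$ and $E(A_m,f_m)\cap U=\emptyset$. As $r$ is arbitrary, $U$ is not retained. This proves the first assertion and the equivalence of (a) and (b).

If (b) holds, choose regular points $x_n$ with $J(x_n)\subseteq N_{1/n}(e)$. A subsequence of $(J(x_n))$ converges in $\mathcal K(A)$ to a subset of $e$, which gives (c). Conversely, if descent sets of regular points converge to a subset of $e$, they eventually lie in any given open set containing $e$. □

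The other notions of Definition 1 are now determined as well.

**Corollary 2** *Suppose that* (H) *holds and $s=(A,f)\in S$.*

(i) *An essential set exists if and only if a regular point exists. The minimal essential sets are exactly the inclusion-minimal members of $\mathcal J(s)$, and every essential set contains one.*

(ii) *A point $x\in E(s)$ is essential if and only if $\{x\}\in\mathcal J(s)$. A component of $E(s)$ is essential if and only if it contains a member of $\mathcal J(s)$.*

(iii) *If $S$ is solvable and $f\in\mathcal{LU}$, then $s$ is stable if and only if $\{x\in A\mid J(x)=\{x\}\}$ is a dense subset of $E(s)$.*

*Proof* A nested family in $\mathcal J(s)$ converges to its intersection in $\mathcal K(A)$, so the intersection belongs to $\mathcal J(s)$. Now (i) and (ii) follow from Theorem 4 and Zorn's lemma.

For (iii), note that $J(x)$ contains every point of $A$ dominating $x$. So $J(x)=\{x\}$ implies $x\in E(s)$. If such points are dense in $E(s)$, every open set meeting $E(s)$ is retained, and $s$ is stable.

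Conversely, let $s$ be stable. Put $Z=\operatorname{cl}E(s)$ and $W_k=\{z\in Z\mid\operatorname{diam}J(z)<1/k\}$. By Lemma 3(ii), $W_k$ is open in $Z$. Let $U$ be an open set of diameter less than $1/k$ that meets $Z$. It is retained, so it contains some $J(x)$. Every neighbourhood of $J(x)$ meets $E(s)$ by Theorem 2, so there is $z\in J(x)\cap Z$. By Lemma 3(iii), $z\in W_k\cap U$. Thus each $W_k$ is dense in $Z$, and by Baire's theorem so is $\bigcap_kW_k$. □

In particular, under the second alternative of Corollary 1 no problem has an essential set. Majority rule in $\mathbb R^3$ is an example. Here $D$ consists of the vectors with at least two positive coordinates, and the three permutations of $(1,1,-2)$ sum to zero.

We next compute the descent sets. The hypothesis of the following theorem holds whenever $D+D\subseteq D$ and $D\cap(-D)\subseteq\{0\}$, since then $P+P\subseteq P$.

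**Theorem 5** *Suppose that $C+C\subseteq C$, $(A,f)\in S$ and $x\in A$. Then*

$$J(x)=\{x\}\cup\{z\in A\mid \operatorname{dist}(f(x_n)-f(z),C)\to0\text{ for some sequence }x_n\to x\text{ in }X\}.$$

*If $f$ is $K$-upper semicontinuous at $x$, then $J(x)=\{x\}\cup\{z\in A\mid f(x)-f(z)\in C\}$.*

*Proof* Let $z\in A\setminus\{x\}$ and $\varepsilon<d(x,z)$. An $\varepsilon$-chain from $x_0\in B(x,\varepsilon)$ to $z$ has at least one step. Summing its steps gives $\operatorname{dist}(f(x_0)-f(z),C)<2\varepsilon$. Conversely, if $x_0\in B(x,\varepsilon)$ and this distance is less than $\varepsilon$, then $x_0,z$ is an $\varepsilon$-chain. This proves the first formula.

Under upper semicontinuity, $x_n\to x$ implies $f(x_n)=f(x)+b_n-k_n$ with $b_n\to0$ and $k_n\in K$. Since $C+K\subseteq C$,

$$\operatorname{dist}(f(x)-f(z),C)\le\operatorname{dist}(f(x_n)-f(z),C)+\|b_n\|.$$

This gives one inclusion in the second formula, and constant sequences give the other. □

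**Corollary 3** *Suppose that $D+D\subseteq D$, and that $Q:=C\cup\{0\}$ satisfies $Q\cap(-Q)=\{0\}$ and $K\subseteq Q$. Let $s=(A,f)\in S$ with $f\in\mathcal{LU}$, and let $e\subseteq A$ be nonempty and closed.*

(i) *If $0\in C$, then $e$ is essential if and only if every open set containing $e$ contains $A\cap f^{-1}(f(\bar x))$ for some $\bar x\in E_Q(s)$.*

(ii) *If $0\notin C$, then $e$ is essential if and only if $e$ meets $\operatorname{cl}E_Q(s)$.*

*Proof* Lemma 2(i) and Theorem 5 apply, so all points are regular. For $\bar x\in E_Q(s)$, the set $J(\bar x)$ is $A\cap f^{-1}(f(\bar x))$ in case (i) and $\{\bar x\}$ in case (ii). By Lemma 2(i), every descent set contains one of these. The result follows from Theorem 4. □

**Remark 3** Assume the first three conditions of (1), and take $K=D=Q$. A ray in $D$ forces $0\in C$, so Corollary 3(i) contains [9, Theorem 7].

If $X$ has at least two points, the fibre criterion of that theorem holds for all problems *if and only if $0$ is not isolated in $D$*. Indeed, if $0$ is isolated, every problem is stable by (ii), and a constant objective on two points violates the criterion. The new condition is strictly weaker than the ray condition, as is shown by

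$$D=\{y\in\ell^2\mid ny_n\in\{0,1,2,\dots\}\text{ for all }n\}.$$

**Remark 4** Let $K=\{0\}$, and let $Q_0$ be a closed convex pointed cone with nonempty interior. Corollary 3(i) covers weak efficiency, $D=\operatorname{int}Q_0$, and shows that it has the same essential sets as efficiency. Corollary 3(ii) covers approximate efficiency, $D=q+Q_0$ with $q\in Q_0\setminus\{0\}$. For the lexicographic cone in $\mathbb R^m$, Lemma 2(ii) and Theorems 4 and 5 show that a closed subset of $A$ is essential exactly when it contains all minimizers of the first criterion.

The next example is the scalar form of [9, Example 1], where a fibre fails to be essential for lack of upper semicontinuity.

**Example 1** Let $X=Y=\mathbb R$, $K=D=\mathbb R_+$, $\mathcal F=\mathcal L$ and $A=[0,1]$. Let $f=0$ on $(-\infty,0]$ and $f=1$ elsewhere. Theorem 5 gives $J(x)=A$ for every $x\in A$. Hence $A$ is the only essential set, although $E(A,f)=\{0\}$.

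Without transitivity, long chains matter. For star-shaped preferences, they amount to jumps in $C$ together with short steps in the convexified cone. The proof uses the zigzag construction familiar from the relaxation of differential inclusions [1].

**Theorem 6** *Suppose that $D$ is star-shaped, $Q$ is the closed convex cone generated by $D$, and $(A,f)\in S$ with $f$ continuous. Let $x,z\in A$. Then $z\in J(x)$ if and only if, for every $\delta>0$, there are $v_0,\dots,v_n\in f(A)$ with*

$$v_0=f(x),\qquad v_n=f(z),\qquad v_{i-1}-v_i\in C\cup(Q\cap B_\delta)\quad(1\le i\le n). \tag{4}$$

*Proof* Let $z\in J(x)$ and $\delta>0$. Cover $f(A)$ by $M$ open balls of radius $\delta/3$. For each $k$, take a $1/k$-chain from $B(x,1/k)$ to $z$. Since $f$ is continuous and $A$ is compact, the largest distance of its labels from $f(A)$ tends to $0$. So for large $k$ all labels lie in the chosen balls.

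Split the indices of the chain into consecutive blocks as follows. Given the first index $i$ of a block, choose a ball containing $y_i$, and end the block at the last index whose label lies in that ball. No ball is chosen twice, so there are at most $M$ blocks.

List the first and last label of each block. This gives at most $2M$ vectors, whose successive differences lie alternately in $Q\cap B_{2\delta/3}$ and in $P$. Along a subsequence of $k$, the length of the list is constant and each entry converges to a point of $f(A)$. The limits satisfy (4).

Conversely, assume (4) for every $\delta$. Since $0\in C$, the case $f(x)=f(z)$ is immediate, so let $f(x)\ne f(z)$. Fix $\varepsilon>0$, and let $\Lambda$ be the possibly empty set of accumulation points of $f(A)$. The set $f(A)\setminus(\Lambda+B_{\varepsilon/4})$ is finite and consists of isolated points of $f(A)$. Choose $\delta<\varepsilon/4$ so small that none of these has another point of $f(A)$ within distance $\delta$.

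Take $v_0,\dots,v_n$ as in (4), and delete loops so that they are distinct. Choose $x_i\in A$ with $f(x_i)=v_i$, $x_0=x$ and $x_n=z$. We replace each difference $w=v_{i-1}-v_i$ by a group of steps in $P$ whose sum is within $\varepsilon/(4n)$ of $w$.

If $w\in C$, one step suffices. Otherwise $0\neq w\in Q\cap B_\delta$, and so $v_{i-1}\in\Lambda+B_{\varepsilon/4}$. Approximate $w$ to the required accuracy by

$$w'=\sum_{l=1}^Lt_lp_l,\qquad t_l>0,\quad p_l\in P,\quad\|w'\|<\delta.$$

For large $N$, the vectors $t_lp_l/N$ lie in $P$. Run through them cyclically $N$ times. Their sum is $w'$, and every partial sum has norm at most $\|w'\|+N^{-1}\sum_lt_l\|p_l\|$. This is less than $\delta$ for large $N$.

Starting from $v_0$, subtract all the steps in order to obtain labels. The label reached after the $i$th group is within $\varepsilon/4$ of $v_i$, and we attach it to $x_i$. Each intermediate label of that group is within $\varepsilon/2$ of $v_{i-1}$, hence within $3\varepsilon/4$ of $\Lambda$. So infinitely many points of $A$ have values within $\varepsilon$ of it, and the intermediate labels can be attached to distinct unused points of $A$. This is an $\varepsilon$-chain from $x$ to $z$. □

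The last example shows that transitivity cannot be dropped from [9, Theorems 5 and 7] while keeping the fibres.

**Example 2** Let $X=\mathbb R$, $Y=\mathbb R^2$, $K=\{0\}$, $f(x)=(x,x)$ and

$$D=\{y\in\mathbb R^2_+\mid y_1\ge2y_2\ \text{ or }\ y_2\ge2y_1\}.$$

This cone has nonempty interior and satisfies every condition of (1) except transitivity. The space $S$ is solvable by Lemma 2(i) with $Q=\mathbb R^2_+$. For every compact $A$, all points of $A$ are efficient and all fibres are singletons. Theorem 6 gives

$$J(x)=\{z\le x\mid[z,x]\subseteq A\}.$$

For $A=[0,1]$, the only essential solution is therefore $0$. For the Cantor set, every solution is essential.

## 7 Conclusion

Under (H), and in particular for continuous objectives, the descent sets of regular points determine the essential solutions, sets and components for every preference set. The fibre criterion of [9] is the case in which the minimal descent sets are fibres. In the solvable setting of Theorem 1, generic continuity of the efficient solution mapping depends only on the boundary of the preference set.

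As in [9], feasible sets are compact and are perturbed together with the objective. The necessity part of Theorem 4 uses both kinds of perturbation. A characterization for arbitrary $D$ with a fixed feasible set is not obtained here.
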